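# Limits of the Generalized Dantzig Selector: Sharp Rates for the $k$-support Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Dantzig Selector (GDS) of Chatterjee, Chen and Banerjee minimizes a norm under a constraint in the dual norm. Its main application is the $k$-support norm, whose unit ball is the convex hull of the $k$-sparse unit vectors. We determine how accurately this estimator can recover those vectors under standard Gaussian design and noise. For $k\ge2$, no tuning parameter gives the $n^{-1/2}$ rate, even if an oracle chooses it from the data and the true parameter. The best worst-case $L_2$ error has order $(k/n)^{2/5}(\log p)^{-1/5}$. We find its exact constant and an explicit tuning parameter that attains it. At the originally prescribed tuning, the error has order $(k/(n\log p))^{3/8}$. Optimally tuned $k$-support penalized least squares is slower than both, with error asymptotic to $\sqrt3\,((k-1)/n)^{1/3}$. Finally, replacing the dual-norm constraint by an $L_\infty$ constraint restores the minimax rate.

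## 1 Introduction

The Dantzig Selector [5] and the Lasso estimate a $k$-sparse vector in $\mathbb R^p$ from $n$ observations with error of order $\sqrt{k\log p/n}$ [4]. This is the minimax rate when $k$ is polynomially smaller than $p$ [13]. The $k$-support norm $\mathcal R$ was proposed in [1] as a tighter relaxation than the $L_1$ norm. Its unit ball is the convex hull of
$$\Theta_k=\{\theta\in\mathbb R^p:\ \|\theta\|_0\le k,\ \|\theta\|_2\le1\},$$
and its dual $\mathcal R^*$ is the $L_2$ norm of the $k$ entries of largest magnitude.

We study the model $y=X\theta^*+w$, where $X\in\mathbb R^{n\times p}$ and $w\in\mathbb R^n$ have independent standard Gaussian entries. Chatterjee, Chen and Banerjee [7] introduced the GDS
$$\hat\theta\in\operatorname*{argmin}_\theta\ \mathcal R(\theta)\quad\text{s.t.}\quad \mathcal R^*\big(X^T(y-X\theta)\big)\le n\tau. \tag{1}$$
Their tuning parameter $\lambda_p$ is our $n\tau$. They prescribe the value
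$$\tau_0=\Big(\sqrt{2k\log(ep/k)}+\sqrt k\Big)\big/\sqrt n$$
and bound the error by a multiple of $\Psi_{\mathcal R}\tau_0/\kappa_{\mathcal L}$. The compatibility factor $\Psi_{\mathcal R}$ and the gain $\kappa_{\mathcal L}$ depend on the error cone at $\theta^*$.

Later work estimated the size of this cone when $\theta^*$ has at least $k$ nonzero entries [8, 14]. The bounds of [8] give the $n^{-1/2}$ rate when these entries have comparable magnitudes, but they are not uniform over $\Theta_k$. At a nonzero vector with fewer than $k$ nonzero entries the norm is differentiable [1]. The closed error cone is then a half-space, $\Psi_{\mathcal R}\ge\sqrt{p/k}$, and the cone analysis gives nothing for $p>n$. To our knowledge, the best published uniform guarantee is the slow rate $(k\log p/n)^{1/4}$, which uses only the width of the unit ball. See [11] for a recent adaptive version for least squares. A large cone does not by itself force a large error, so these results leave every exponent between $1/4$ and $1/2$ possible.

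In this paper, we close this gap for the GDS and for the penalized least squares (PLS) estimator
$$\hat\theta\in\operatorname*{argmin}_\theta\ \tfrac12\|y-X\theta\|_2^2+n\tau\,\mathcal R(\theta),\qquad\tau>0. \tag{2}$$
The worst-case errors over $\Theta_k$ have the following orders. For the last column we also find the exact constants.

| Estimator | $\tau=\tau_0$ | Best $\tau$ |
|---|---|---|
| GDS (1) | $(k/(n\log p))^{3/8}$ | $(k/n)^{2/5}(\log p)^{-1/5}$ |
| PLS (2) | $(k/(n\log p))^{1/4}$ | $(k/n)^{1/3}$ |

Least squares under a convex constraint is known to be minimax suboptimal in other settings [6, 12]. The closest lower bounds are those of Bellec [2], who separates a noise barrier from a large signal bias for penalized least squares and allows data-driven tuning. Our error expansion has two terms of the same kind. It also replaces $X^TX/n$ by the identity to first order, in the spirit of [3]. Those works use the least squares objective, which (1) lacks. We work instead with the Lagrange multiplier of (1). The optimality conditions involve the subdifferential of $\mathcal R^*$ twice, and this changes the exponent from $1/3$ to $2/5$.

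Section 2 gives the lower bound for the GDS and the matching guarantees. Section 3 examines the role of the dual-norm constraint, and Section 4 concludes. The proofs are in the appendices.

## 2 Statistical Recovery Limits for the $k$-support GDS

Fix $\alpha\in(0,1/2]$. Throughout the paper, $n\to\infty$ and
$$2\le k\le n^{1-\alpha},\qquad \alpha n\le p\le n^{1/\alpha}. \tag{3}$$
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the deterministic sequences in $o(\cdot)$, depend only on $\alpha$. We write $a\sim a'$ for $a=(1+o(1))a'$.

All five theorems hold on a single event of probability $1-o(1)$, which is determined by $(X,w)$. On this event they hold simultaneously for all the stated $\theta^*$ and $\tau$, and for every minimizer $\hat\theta$. Define
$$\ell_*=\log\frac{p}{k^{4/5}n^{1/5}}\asymp\log p .$$

### 2.1 Lower Bound for Every Tuning Parameter

**Theorem 1.** *Suppose $\|\theta^*\|_2=1$ and $s=\|\theta^*\|_0\le(1-\alpha)k$. Then, for every $\tau\ge0$, the GDS (1) satisfies*
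$$\|\hat\theta-\theta^*\|_2\ \ge\ \big(\sqrt5-o(1)\big)\left(\frac{(k-s)^2}{8n^2\ell_*}\right)^{1/5}.$$

**Remark:** Since the bound is simultaneous in $\tau$, it covers cross-validation and oracle tuning. It applies to every unit vector with at most $k/2$ nonzero entries. For fixed $k$, taking $\alpha\le1/k$ covers every $s<k$.

**Remark:** Choosing $k$ equal to the true sparsity does not avoid the bound. The laws of $(X,y)$ under $\theta$ and $\theta'$ have Kullback–Leibler divergence $n\|\theta-\theta'\|_2^2/2$. By Pinsker's inequality, the bound therefore holds with probability $1-o(1)$ at any given parameter within $o(n^{-1/2})$ of a vector covered by Theorem 1. One example, for $k\ge2\log_2n$, is the unit vector proportional to $(2^{-1},\dots,2^{-k},0,\dots,0)$, with $s=\lfloor k/2\rfloor$.

### 2.2 Matching Recovery Guarantees

**Theorem 2.** *Let $\tau_*=\big((k-1)^2/(8n^2\ell_*)\big)^{1/5}$. For every $\theta^*\in\Theta_k$, the GDS with $\tau=\tau_*$ satisfies*
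$$\|\hat\theta-\theta^*\|_2\le\big(\sqrt5+o(1)\big)\tau_* .$$

Together with Theorem 1 at $s=1$, this shows that the optimal worst-case error is asymptotic to $\sqrt5\,\tau_*$. Coordinate vectors are asymptotically least favorable. The optimal tuning $\tau_*$ is polynomially larger than $\tau_0$, and the next result gives the cost of other choices.

**Theorem 3.** *Let $\tau_0\le\tau\le(k/n)^{1/4}$. For every $\theta^*\in\Theta_k$, the GDS satisfies*
$$\|\hat\theta-\theta^*\|_2^2\ \lesssim\ \tau^2+\frac{k}{n\sqrt{\tau\log p}} .$$
*The reverse inequality holds, up to a constant, for every $\theta^*$ as in Theorem 1.*

**Remark:** At $\tau_0$ the worst-case error has order $(k/(n\log p))^{3/8}$. Thus the factor $\Psi_{\mathcal R}/\kappa_{\mathcal L}$ in [7, Corollary 1] can be replaced, uniformly over $\Theta_k$, by a constant times $(n/(k\log^7p))^{1/8}$, and by nothing of smaller order.

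**Example: $k=2$.** The following informal calculation explains the exponents and is not used in the proofs. Let $\theta^*=(1,0,\dots,0)$ and pretend that $X^TX=nI$. The estimate shrinks the first coordinate by some $x$ and soft-thresholds the others at some level $t$. Suppose $m$ noise coordinates survive, with mean magnitude $b$. Then $\mathcal R(\hat\theta)^2=\hat\theta_1^2+(mb)^2$, and the constraint reads $x^2+t^2\le\tau^2$.

Lowering $t$ raises $mb$ at rate $m$, so the Lagrange condition for the GDS is $x/t\approx1/(m^2b)$. For PLS, $(x,t)$ is proportional to $(\hat\theta_1,mb)$, so $x/t\approx1/(mb)$. Up to logarithms, $t\approx b\approx n^{-1/2}$. The squared errors are therefore about $m^{-4}+m/n$ and $m^{-2}+m/n$, with minima of order $n^{-4/5}$ and $n^{-2/3}$.

## 3 Role of the Dual-Norm Constraint

We now keep the $k$-support norm and change the way the data enter the program.

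### 3.1 Penalized Least Squares

**Theorem 4.** *The PLS estimator (2) has the following properties.*

1. *For every $\theta^*$ as in Theorem 1 and every $\tau>0$,*
$$\|\hat\theta-\theta^*\|_2\ge(\sqrt3-o(1))\,((k-s)/n)^{1/3}.$$
2. *For $\tau=((k-1)/n)^{1/3}$ and every $\theta^*\in\Theta_k$, we have $\|\hat\theta-\theta^*\|_2\le(\sqrt3+o(1))\,\tau$.*
3. *For $\tau_0\le\tau\le(k/n)^{1/4}$ and every $\theta^*\in\Theta_k$, we have $\|\hat\theta-\theta^*\|_2^2\lesssim\tau^2+k/(n\tau)$. The reverse inequality holds, up to a constant, for every $\theta^*$ as in Theorem 1.*

**Remark:** Part 1 also covers the squared-norm penalty of [1], since each nonzero solution for that penalty solves (2) for some $\tau>0$. For the $L_1$ norm, the Dantzig Selector and the Lasso have the same rate [4]. Already at $k=2$, their analogues differ by a power of $n$.

### 3.2 Dantzig Selection with an $L_\infty$ Constraint

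**Theorem 5.** *There is a constant $C$ such that, for every $\theta^*\in\Theta_k$,*
$$\hat\theta\in\operatorname*{argmin}_\theta\ \mathcal R(\theta)\quad\text{s.t.}\quad\|X^T(y-X\theta)\|_\infty\le C\sqrt{n\log p}$$
*satisfies $\|\hat\theta-\theta^*\|_2\lesssim\sqrt{k\log p/n}$.*

**Remark:** This estimator has the same objective and the same error cones as the GDS, yet it attains the minimax rate. So Theorem 1 is not a consequence of the size of the cone alone. The loss comes from pairing $\mathcal R$ with its own dual.

## 4 Conclusions

We determined the best worst-case error of the $k$-support GDS over sparse unit vectors, including its constant. Retuning improves the exponent from $3/8$ to $2/5$ and no further. Penalization stops at $1/3$, while an $L_\infty$ constraint reaches $1/2$. The results are asymptotic, and the optimal GDS rate exceeds the minimax rate only when $n/k\gg\log^7p$. They concern isotropic designs and do not address the advantages reported in [1, 7] for correlated features.

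## A Preliminaries

We take $n$ large and write
$$L=\log p,\quad \kappa=\sqrt{kL/n},\quad \beta=\alpha/20,\quad A=X^TX/n,\quad E=A-I,\quad \xi=X^Tw/n .$$
By (3), $L\asymp\log n$ and $\tau_0\asymp\kappa$. For an estimate $\hat\theta$, put
$$S=\operatorname{supp}\theta^*,\quad s=|S|,\quad \Delta=\hat\theta-\theta^*,\quad \delta=\|\Delta\|_2,\quad \rho=X^T(y-X\hat\theta)/n=\xi-A\Delta .$$
The vector $x_J$ is $x$ with the entries outside $J$ set to zero, and $\circ$ is the entrywise product. We write $|x|^\downarrow_k$ for the $k$-th largest magnitude in $x$, and $\|x\|_{(m)}$ for the $L_2$ norm of the $m$ largest. Thus $\mathcal R^*=\|\cdot\|_{(k)}$.

### A.1 The Norm and the Optimality Conditions

The norm $\mathcal R$ is monotone in the magnitudes of the entries and equals the $L_2$ norm on $k$-sparse vectors. If $x$ is cut into blocks of $m$ entries in order of decreasing magnitude, the $L_2$ norms of the blocks sum to at most $\|x\|_{(m)}+\|x\|_1/\sqrt m$. Together with the definition of the unit ball, this gives
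$$\max\{\|x\|_2,\ \|x\|_1/\sqrt k\}\le\mathcal R(x)\le\mathcal R^*(x)+\|x\|_1/\sqrt k. \tag{4}$$
Comparing the mean magnitude on $J$ with the mean of the $k$ largest magnitudes gives
$$\|x_J\|_1\le|J|\,\mathcal R^*(x)/\sqrt k\qquad\text{if }|J|\ge k. \tag{5}$$

Let $P=\{\eta\in[0,1]^p:\sum_j\eta_j=k\}$. As in [10], $\mathcal R^*(x)^2=\max_{\eta\in P}\sum_j\eta_jx_j^2$. We call a maximizer a *selector* of $x$. A selector equals $1$ where $|x_j|>|x|_k^\downarrow$ and $0$ where $|x_j|<|x|^\downarrow_k$. By the rule for the subdifferential of a maximum, the subgradients of $\frac12(\mathcal R^*)^2$ at $x$ are the vectors $\eta\circ x$ with $\eta$ a selector of $x$. Duality and the Cauchy–Schwarz inequality give
$$\mathcal R(\eta\circ x)^2\le\sum_j\eta_jx_j^2\qquad\text{for all }\eta\in P,\ x\in\mathbb R^p. \tag{6}$$

**Lemma 1.** *Let $\hat\theta$ solve (1) or (2). Then $\mathcal R^*(\rho)\le\tau$, and there are $u$ in the row space of $X$ and a selector $\eta$ of $u$ such that*
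$$\hat\theta=\eta\circ u,\qquad \mathcal R^*(u)=\mathcal R(\hat\theta).$$
*If $\tau>0$, there are also $\mu\ge0$ and a selector $\zeta$ of $\rho$ such that $z=\mu\,\zeta\circ\rho$ satisfies $\langle z,\rho\rangle=\tau\mathcal R(z)$ and*
$$u=Az\ \text{ for the GDS},\qquad z=\hat\theta\ \text{ for PLS}.$$
*If moreover $\hat\theta\ne0$, then $\mu>0$ and $\mathcal R^*(\rho)=\tau$.*

*Proof:* The functions $\frac12\mathcal R^2$ and $\frac12(\mathcal R^*)^2$ are conjugate. So any subgradient $u$ of $\frac12\mathcal R^2$ at $\hat\theta$ satisfies the first display.

Write (1) as the minimization of $\frac12\mathcal R^2$ subject to $\frac12\mathcal R^*(\rho)^2\le\frac12\tau^2$. For $\tau>0$, any least squares solution is strictly feasible. The KKT conditions give $u=\mu A(\zeta\circ\rho)$, with $\mu=0$ unless $\mathcal R^*(\rho)=\tau$. Hence $\langle z,\rho\rangle=\mu\tau^2$, and (6) and duality give $\mathcal R(z)=\mu\tau$. If $\mu=0$, then $u=\hat\theta=0$. For $\tau=0$ the constraint is the linear system $A\Delta=\xi$, so $u$ can be taken in the range of $A$.

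For (2), optimality means $\rho\in\tau\,\partial\mathcal R(\hat\theta)$. Take $\mu=\mathcal R(\hat\theta)/\tau$, $u=\mu\rho$ and $\zeta=\eta$. ∎

### A.2 The High-Probability Event

Let $\varepsilon=\|w\|_2/n$. Then $\xi=\varepsilon g$, where $g$ is a standard Gaussian vector independent of $w$. For real $m\in(0,p)$, define $t_m$ by $\mathbb P(|\xi_1|>t_m\mid w)=m/p$, and let $b_m=\varepsilon^2/t_m$.

**Lemma 2.** *With probability $1-o(1)$, all of the following hold.*

*(a) For all $x$ and all integers $1\le m\le n/L$,*
$$\|Ex\|_{(m)}\lesssim\sqrt{L/n}\,\big(\sqrt m\,\|x\|_2+\|x\|_1\big).$$
*In particular, $\mathcal R^*(Ex)\lesssim\kappa\,\mathcal R(x)$.*

*(b) No vector in the row space of $X$ has $n+1$ entries of the same nonzero magnitude.*

*(c) $\|\xi\|_\infty\le2\sqrt{L/n}$, and $\tau-\mathcal R^*(\xi)\gtrsim\tau/\sqrt L$ for all $\tau\ge\tau_0$.*

*(d) Uniformly for $n^\beta\le m\le n^{1-\beta}$, we have $nt_m^2\sim2\log(p/m)$, $\ nt_mb_m\sim1$, and*
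$$\#\{j:|\xi_j|>t_m\}\sim m,\qquad\sum_j(|\xi_j|-t_m)_+\sim mb_m,\qquad\sum_j(|\xi_j|-t_m)_+^2\sim2mb_m^2 .$$
*Moreover, a level $t_m+o(b_m)$ equals $t_{m'}$ for some $m'\sim m$.*

*Proof:* (a) For a fixed set of $2m$ columns of $X$, all singular values lie within $\sqrt{2m}+a$ of $\sqrt n$, with probability at least $1-2e^{-a^2/2}$ [9]. Take $a^2=8mL$ and a union bound over the sets and over $m$. Then every $m\times m$ submatrix of $E$ has operator norm $O(\sqrt{mL/n})$. Cutting $x$ into blocks gives the first claim, and (4) gives the second.

(b) This is the general position argument used for the Lasso in [15]. Failure means that a sign vector in $\mathbb R^{n+1}$ lies in the row space of some $n\times(n+1)$ submatrix of $X$. Each of these finitely many events has probability zero.

(c) With probability $1-o(1)$, we have $|\varepsilon\sqrt n-1|\le n^{-1/4}$ and $\|g\|_\infty\le1.9\sqrt L$. For $a=2\log(p/k)$,
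$$\mathcal R^*(g)^2\le ka+\sum_j(g_j^2-a)_+,\qquad \mathbb E\sum_j(g_j^2-a)_+\le p\int_a^\infty\frac{e^{-x/2}}{\sqrt x}\,dx\le\frac{2k}{\sqrt a}.$$
By Markov's inequality, $\mathcal R^*(g)^2\le2k\log(ep/k)$ with probability $1-o(1)$. Then $\mathcal R^*(\xi)\le\tau_0-\frac12\sqrt{k/n}$, which proves the claim.

(d) Since $p/m\ge\alpha n^\beta$, the claims about $t_m$, $b_m$ and $t_{m'}$ follow from $\mathbb P(|g_1|>x)\sim\sqrt{2/\pi}\,e^{-x^2/2}/x$. Given $w$ and the event $|\xi_j|>t_m$, the variable $(|\xi_j|-t_m)/b_m$ has density proportional to $\exp(-x-x^2\varepsilon^2/(2t_m^2))$ on $x>0$. Its moments therefore tend to those of a standard exponential variable.

So the three sums have the stated means asymptotically, and each has variance $O(1/m)$ times its squared mean. Apply Chebyshev's inequality with relative error $1/L$ on a geometric grid of values of $m$ with ratio at most $1+1/L$. The grid has $O(L^2)$ points, so the failure probability is $O(L^4n^{-\beta})$. The sums are monotone in $m$, which extends the estimates between grid points. ∎

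From now on we work on this event, and all arguments are deterministic.

## B An Expansion of the Error

Call $D$ *admissible* if $n^\beta\sqrt{k/n}\le D\le n^{-\beta}$. Throughout this appendix, $\theta^*\in\Theta_k$, the vector $\hat\theta$ solves (1) or (2), and $\delta\le D$ for an admissible $D$. All estimates are uniform in these choices. Put
$$N=nD^2,\qquad M=\lceil NL^3\rceil,\qquad \ell=\log(p/N)\asymp L,\qquad b=(2n\ell)^{-1/2}.$$
Then $kn^{2\beta}\le N\le n^{1-2\beta}$. Hence Lemma 2(d) applies to $N/L\le m\le4M$, and in this range
$$b_m\sim b,\qquad t_m\sim2\ell b. \tag{7}$$
With the notation of Lemma 1, define
$$t=|\rho|^\downarrow_k,\qquad c=|u|^\downarrow_k,\qquad T=\{j:|\rho_j|\ge t\}.$$
Note that $|T|\ge k$.

### B.1 Sparsity and Size of the Multiplier

**Lemma 3.** *We have $t\ge t_{4M}$ and $|T|\le6M$. In particular, $\tau>0$.*

*Proof:* If $\hat\theta_j\neq0$, then $u_j\ne0$ and $|u_j|\ge c$. By Lemma 2(b), $\hat\theta$ has at most $n+k$ nonzero entries, so $\|\Delta\|_1\le\sqrt{3n}\,D$. Lemma 2(a) gives $\|A\Delta\|_{(M)}\lesssim\sqrt L\,D$. Thus, apart from at most $M$ exceptional indices,
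$$|\xi_j-\rho_j|\le\omega:=\|A\Delta\|_{(M)}/\sqrt M\lesssim1/(L\sqrt n)=o(b).$$
At least $2M$ indices satisfy $|\xi_j|>t_{3M}$. At least $M\ge k$ of them are not exceptional, so $t\ge t_{3M}-\omega$. By Lemma 2(d), $t_{3M}-2\omega>t_{4M}$. Hence $t\ge t_{4M}$, and each $j\in T$ is exceptional or satisfies $|\xi_j|>t_{4M}$. This gives $|T|\le(5+o(1))M$. ∎

The vector $z$ of Lemma 1 is therefore defined, and it is supported in $T$. Let
$$F=\{j\notin S:\ \hat\theta_j\ne0,\ \hat\theta_jz_j\le0\}.$$
Then $\hat\theta_{S^c}$ is supported in $T\cup F$. For PLS, $F$ is empty. A selector puts mass at least $k-s$ outside $S$, so
$$(k-s)\,c\le\|\hat\theta_{S^c}\|_1,\qquad (k-s)\,\mu t\le\|z_{S^c}\|_1. \tag{8}$$

**Lemma 4.** *Let $\hat\theta$ solve (1). Assume either (I) $\tau\ge\tau_0$, or (II) $s\le(1-\alpha)k$ and $D\le(k/n)^{2/5}$. Then*
$$\mathcal R(\hat\theta_F)\le\mathcal R^*(Ez)\lesssim\kappa\sqrt L .$$

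*Proof:* For $j\in F$ we have $u_jz_j\le0$. Since $u=z+Ez$, it follows that $|u_j|\le|(Ez)_j|$. By (6),
$$\mathcal R(\hat\theta_F)^2\le\sum_{j\in F}\eta_ju_j^2\le\mathcal R^*(Ez)^2 .$$
As $\mathcal R^*(Ez)\lesssim\kappa\mathcal R(z)$, it remains to show that $\mathcal R(z)\lesssim\sqrt L$.

**Case I.** Here $\theta^*$ is feasible, so $\mathcal R^*(u)=\mathcal R(\hat\theta)\le1$ and $\mathcal R(\Delta)\le2$. Outside $S$ we have $u_j\Delta_j\ge0$. Therefore
$$(\tau-\mathcal R^*(\xi))\,\mathcal R(z)\le\langle z,\rho-\xi\rangle=-\langle u,\Delta\rangle\le\|\Delta_S\|_2=\|(\xi-\rho-E\Delta)_S\|_2\lesssim\tau .$$
Lemma 2(c) gives the claim.

**Case II.** By (8), (4) and Lemma 3,
$$kc\lesssim\|\Delta_T\|_1+\|\hat\theta_F\|_1\lesssim\sqrt M\,D+\sqrt k\,\kappa\,\mathcal R(z).$$
Fewer than $k$ entries of $u$ exceed $c$ in magnitude. These entries agree with those of $\hat\theta$, and $\|\hat\theta\|_2\le2$. Hence $\mathcal R(u_T)\lesssim1+Mc/\sqrt k$ by (4). Also, (4) and (5) give $\mathcal R((Ez)_T)\lesssim(M/k)\kappa\mathcal R(z)$. Since $z=(u-Ez)_T$,
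$$\mathcal R(z)\lesssim1+(M/k)^{3/2}D+(M/k)\,\kappa\,\mathcal R(z).$$
Now $M/k\lesssim L^3(n/k)^{1/5}$. Thus $(M/k)^{3/2}D\lesssim L^{9/2}(k/n)^{1/10}$ and $(M/k)\kappa\lesssim L^{7/2}(k/n)^{3/10}$. Both are $o(1)$, so $\mathcal R(z)\lesssim1$. ∎

### B.2 Bias and Surviving Noise

Set $r=2$ for the GDS and $r=1$ for PLS. Define $m\in[N/L,4M]$ by
$$t_m=\min\{t,\ t_{N/L}\}.$$
Thus $m$ is essentially the number of noise coordinates above the level $t$, truncated from below at $N/L$.

**Proposition 1.** *For the GDS, assume (I) or (II) of Lemma 4. For PLS, no further assumption is needed. Then:*

*(i) $\ \delta^2=\|\rho_S\|_2^2+\dfrac{m}{n\ell}+o(D^2)$.*

*(ii) If $\|\theta^*\|_2=1$ and $s<k$, then $\rho_S\ne0$ and*
$$m\ge(1-o(1))(k-s)\big(2\ell/\|\rho_S\|_2\big)^{1/r}.$$

*(iii) If $\tau\ge\tau_0$ and $m>N/L$, then $kt^2\lesssim\kappa^2$, $\ \tau^2-kt^2\asymp\tau^2$, and*
$$m\le(1+o(1))(k-1)\big(2\ell/\sqrt{\tau^2-kt^2}\big)^{1/r}.$$

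*Proof:* Call a quantity *negligible* if it is $O(Dn^{-\beta}L^{C})$ for a constant $C$. Both $\kappa$ and $D\sqrt{ML/n}$ are negligible, and so is $\mathcal R(\hat\theta_F)$ by Lemma 4. We have $k=o(m)$ and $\sqrt m\,b\gtrsim D/L$. Hence a negligible quantity is $o(\sqrt m\,b)$, even after multiplication by a fixed power of $L$.

**Step 1: soft thresholding outside $S$.** We show that $\hat\theta$ has approximately the thresholded shape known for the proximal operators in [1, 7]. Put $\tilde\theta=\hat\theta-\hat\theta_F$ and $d=E\Delta+\hat\theta_F$, so that
$$\tilde\theta-\theta^*+\rho=\xi-d. \tag{9}$$
The vector $\Delta$ is supported in $S\cup T\cup F$, so $\|\Delta\|_1\le\sqrt{7M}\,D+\sqrt k\,\mathcal R(\hat\theta_F)\lesssim\sqrt M\,D$. By Lemma 2(a), $\|d\|_{(M)}$ is negligible.

Let
$$B_\rho=\{j:|\rho_j|>t\},\qquad B_u=\{j:|u_j|>c\},\qquad H=S\cup B_\rho\cup B_u,$$
so that $|H|\le3k$. If $j\notin S$ and $\tilde\theta_j\ne0$, then $\tilde\theta_jz_j>0$. In that case $\rho_j$ has the sign of $\tilde\theta_j$, and $|\rho_j|\ge t$. By (9),
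$$|\tilde\theta_j|+|\rho_j|=|\xi_j-d_j|\quad(j\notin S),\qquad |\tilde\theta_j|=(|\xi_j-d_j|-t)_+\quad(j\notin H). \tag{10}$$

Define $h_j=(|\xi_j|-t)_+$. By Lemmas 2(d) and 3, both $h$ and $\tilde\theta_{S^c}$ have $O(M)$ nonzero entries. The $j$-th entries of $h$ and $|\tilde\theta_{S^c}|$ differ by at most $|d_j|$ outside $H$, and by at most $|\xi_j|+|d_j|$ on $H$. Since $\|\xi_H\|_2\lesssim\kappa$,
$$\big\|\,|\tilde\theta_{S^c}|-h\,\big\|_2\ \text{ is negligible}. \tag{11}$$

**Step 2: proof of (i).** By (9), $\|\Delta_S+\rho_S\|_2$ is negligible. Also
$$\delta^2=\|\Delta_S\|_2^2+\|\tilde\theta_{S^c}\|_2^2+\|\hat\theta_F\|_2^2\le D^2 .$$
With (11), this gives $\delta^2=\|\rho_S\|_2^2+\|h\|_2^2+o(D^2)$ and $\|h\|_2\lesssim D$. If $t=t_m$, then $\|h\|_2^2\sim2mb^2=m/(n\ell)$. Otherwise $m=N/L$ and $t>t_m$, so both $\|h\|_2^2$ and $m/(n\ell)$ are $O(D^2/L^2)$. This proves (i).

**Step 3: counting estimates.** Let $J=\{j:|d_j|>b/L\}$. Then
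$$\min\{|J|,M\}\le L^2\|d\|_{(M)}^2/b^2=o(m).$$
Since $m\le4M$, we get $|J|=o(m)$. By (10), each $j\in T\setminus(S\cup J)$ satisfies $|\xi_j|\ge t_m-b/L$. Lemma 2(d) gives
$$|T|\le(1+o(1))\,m. \tag{12}$$
The vector in (11) thus has $O(m)$ nonzero entries, and its $L_1$ norm is $o(mb)$. Likewise $\|\hat\theta_F\|_1\le\sqrt k\,\mathcal R(\hat\theta_F)=o(mb)$. Hence
$$\|\hat\theta_{S^c}\|_1=\|\tilde\theta_{S^c}\|_1+o(mb)=\|h\|_1+o(mb)\le(1+o(1))\,mb. \tag{13}$$
For the GDS, Lemma 4 gives $\mathcal R^*(Ez)/\sqrt k\lesssim L/\sqrt n$, whereas $mb/k\gtrsim n^{2\beta}L^{-3/2}/\sqrt n$. Using (5) and (12), we obtain
$$\mathcal R^*(Ez)/\sqrt k=o(mb/k),\qquad\|(Ez)_T\|_1=o(m^2b/k). \tag{14}$$

**Step 4: proof of (ii).** For PLS, (8) and (13) give $\mu t\le(1+o(1))mb/(k-s)$.

For the GDS, they give $c\le(1+o(1))mb/(k-s)$. Since $|u_j|\le c+|\hat\theta_j|$ and $z=(u-Ez)_T$, the second inequality in (8) and (12)–(14) yield
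$$(k-s)\mu t\le|T|c+\|\hat\theta_{S^c}\|_1+\|(Ez)_T\|_1\le(1+o(1))\frac{m^2b}{k-s}.$$
As $t\ge t_m\sim2\ell b$, in both cases
$$\mu\le\frac{1+o(1)}{2\ell}\Big(\frac m{k-s}\Big)^r .$$
On the other hand,
$$\mu\|\rho_S\|_2\ge\|z_S\|_2\ge\|\hat\theta_S\|_2-o(1)\ge1-o(1).$$
For the GDS, the middle inequality uses $|u_j|\ge|\hat\theta_j|$ and $\mathcal R^*(Ez)=o(1)$. The last two displays prove (ii).

**Step 5: proof of (iii).** Here $t=t_m$, so $kt^2\lesssim\kappa^2$ by (7). Let $W=\operatorname{supp}(\tilde\theta)\setminus H$, a subset of $T$. On $W$ we have $|\rho_j|=t$ and $|u_j|=c$. By (10), $W$ contains every $j\notin H\cup J$ with $|\xi_j|>t+b/L$. Also by (10), $\|\tilde\theta_{H\setminus S}\|_2$ is negligible, so $\|\tilde\theta_{H\setminus S}\|_1=o(mb)$. Lemma 2(d), (12) and the equalities in (13) now give
$$|W|\sim m,\qquad\|\hat\theta_W\|_1\sim mb. \tag{15}$$
In particular $\hat\theta\ne0$, so $c>0$, $\mu>0$ and $\mathcal R^*(\rho)=\tau$.

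Since $m\ge kn^\beta$ and $p\le n^{1/\alpha}$, we have $\log(p/m)\le(1-\alpha\beta)\log(p/k)$. Thus $kt^2\le(1-\alpha\beta+o(1))\tau_0^2$, and
$$\|\rho_{B_\rho}\|_2^2\ge\tau^2-kt^2\gtrsim\tau^2\ge kt^2. \tag{16}$$
So $B_\rho$ is nonempty. It is disjoint from $W$ and $\zeta=1$ on it, so
$$\|z_W\|_1=\mu t\sum_{j\in W}\zeta_j\le(k-1)\mu t. \tag{17}$$
For PLS, (15) and (17) give $\mu t\ge(1-o(1))mb/(k-1)$.

For the GDS, (15) reads $c\sum_{j\in W}\eta_j\sim mb$, so $c\gtrsim mb/k$. By (14), $\|z_W\|_1\sim\|u_W\|_1\sim mc$. Then (17) gives
$$\mu t\ge(1-o(1))\,mc/(k-1).$$
Together with (16), this shows that
$$\|z_{B_\rho}\|_2=\mu\|\rho_{B_\rho}\|_2\gtrsim(m/k)\sqrt k\,c .$$
Since $m/k\to\infty$ and $\mathcal R^*(Ez)=o(\sqrt k\,c)$ by (14), we get $\|u_{B_\rho}\|_2>\sqrt k\,c$. So $B_u$ is nonempty as well. Therefore $\sum_{j\in W}\eta_j\le k-1$ and $c\ge(1-o(1))mb/(k-1)$.

Using $t\sim2\ell b$, we have shown in both cases that
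$$\mu\ge\frac{1-o(1)}{2\ell}\Big(\frac m{k-1}\Big)^r .$$
Finally, (16) gives
$$\mu\sqrt{\tau^2-kt^2}\le\|z_{B_\rho}\|_2\le1+o(1).$$
For the GDS, the last inequality uses $\mathcal R^*(u)\le1$ and $\mathcal R^*(Ez)=o(1)$. For PLS, it uses $\|\hat\theta\|_2\le1+D$. The last two displays prove (iii). ∎

## C Proofs of Theorems 1–4

We treat both estimators together, with $r=2$ for the GDS and $r=1$ for PLS. For $q,x>0$, define
$$f_q(x)=x^2+\frac q{n\ell}\Big(\frac{2\ell}x\Big)^{1/r}.$$
Differentiation shows that $\min_xf_q(x)=f_q(x_q)=(2r+1)x_q^2$, where
$$x_q=\Big(\frac{q^2}{8n^2\ell}\Big)^{1/5}\ \text{ if }r=2,\qquad x_q=\Big(\frac qn\Big)^{1/3}\ \text{ if }r=1. \tag{18}$$
For $r=1$, $f_q$ does not depend on $\ell$. For $r=2$, we will use that $\ell\sim\ell_*$ whenever $D\asymp(k/n)^{2/5}L^{-1/5}$.

### C.1 Proof of Theorem 1 and Theorem 4, Part 1

Let $D$ be the claimed lower bound with its $o(1)$ term removed. Since $k-s\ge\alpha k$, it has order $(k/n)^{2/5}L^{-1/5}$ for $r=2$ and order $(k/n)^{1/3}$ for $r=1$. By (3) it is admissible. For $r=2$, condition (II) of Lemma 4 holds.

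If $\delta>D$, there is nothing to prove. Otherwise Proposition 1(i), (ii) and (18) give
$$\delta^2\ge(1-o(1))\,f_{k-s}(\|\rho_S\|_2)-o(D^2)\ge(1-o(1))\,D^2. \qquad∎$$

### C.2 Proof of the Upper Bounds in Theorems 2–4

Let $\tau_0\le\tau\le(k/n)^{1/4}$ and $\theta^*\in\Theta_k$. We first need a crude error bound. For the GDS, $\theta^*$ is feasible and $\mathcal R(\Delta)\le2$. For PLS, $\langle\hat\theta,\rho\rangle=\tau\mathcal R(\hat\theta)$, so
$$0\le\langle\Delta,A\Delta\rangle=\langle\Delta,\xi-\rho\rangle\le2\tau-(\tau-\mathcal R^*(\xi))\,\mathcal R(\hat\theta).$$
By Lemma 2(c), $\mathcal R(\Delta)\lesssim\sqrt L$ in both cases. Hence
$$\delta^2=\langle\Delta,\xi-\rho-E\Delta\rangle\lesssim\tau\mathcal R(\Delta)+\kappa\mathcal R(\Delta)^2\lesssim L\tau\le Ln^{-\alpha/4},$$
and so $\delta\le n^{-\beta}$.

Define
$$V^2=\tau^2+\frac k{nL}\Big(\frac L\tau\Big)^{1/r}.$$
This is the bound claimed in Theorem 3 and in Part 3 of Theorem 4. In our range of $\tau$,
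$$(k/n)^{2/5}L^{-1/5}\lesssim V\lesssim(k/n)^{1/4}.$$
So $V$ and $D=\max\{\delta,V\}$ are admissible, and condition (I) holds. Apply Proposition 1, noting that $\|\rho_S\|_2\le\tau$. If $m=N/L$, then (i) gives $\delta^2\le\tau^2+o(D^2)$. If $m>N/L$, then (i) and (iii) give
$$\delta^2\le\tau^2+(1+o(1))\frac{k-1}{n\ell}\Big(\frac{2\ell}{\sqrt{\tau^2-kt^2}}\Big)^{1/r}+o(D^2). \tag{19}$$
In either case $\delta^2\le O(V^2)+o(D^2)$. Thus $\delta\lesssim V$ and $D\asymp V$. This proves the upper bounds in Theorem 3 and in Part 3 of Theorem 4.

Now let $\tau$ be the value in Theorem 2 or in Part 2 of Theorem 4. It lies in our range and satisfies $V\asymp\tau$ and $\kappa=o(\tau)$. For $r=2$ we have $\ell\sim\ell_*$, so in both cases $\tau\sim x_{k-1}$. In (19) we have $kt^2=o(\tau^2)$. Whatever the value of $m$, it follows that
$$\delta^2\le(1+o(1))f_{k-1}(\tau)=(2r+1+o(1))\,\tau^2. \qquad∎$$

### C.3 Proof of the Reverse Inequalities in Theorems 3 and 4

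Let $\theta^*$ be as in Theorem 1, and keep $V$ and the range of $\tau$ from C.2. We may assume $\delta\le V$, and we take $D=V$. Since $\|\rho_S\|_2\le\tau$ and $k-s\ge\alpha k$, Proposition 1(i) and (ii) give
$$\frac k{nL}\Big(\frac L\tau\Big)^{1/r}\lesssim\delta^2+o(V^2).$$
Also $\hat\theta\ne0$, because $\delta<1$. Using $\mathcal R(\Delta)\lesssim\sqrt L$, we obtain
$$\tau=\mathcal R^*(\xi-\Delta-E\Delta)\le\delta+O(\kappa\sqrt L)=\delta+o(V).$$
Together these estimates give $V^2\lesssim\delta^2+o(V^2)$, so $\delta\gtrsim V$. ∎

## D Proof of Theorem 5

The constraint is $\|\rho\|_\infty\le\gamma$, where $\gamma=C\sqrt{L/n}$. Take $C\ge4$, so that $\|\xi\|_\infty\le\gamma/2$. Then $\theta^*$ is feasible, $\mathcal R(\hat\theta)\le1$ and $\mathcal R(\Delta)\le2$. As in Lemma 1, the KKT conditions give vectors $u,z$ and a selector $\eta$ of $u$ with
$$\hat\theta=\eta\circ u,\qquad u=Az,\qquad \mathcal R^*(u)\le1,\qquad z_j\rho_j=\gamma|z_j|\ \text{ for all }j .$$

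Put $v=\hat\theta_{S^c}=\Delta_{S^c}$ and $Z=\|z_{S^c}\|_1/\sqrt k$. By (4) and Lemma 2(a),
$$\mathcal R(z)\le2\mathcal R^*(z)+Z\le2+O(\kappa)\mathcal R(z)+Z,$$
so $\mathcal R(z)\lesssim1+Z$. By (6) and the identity $\Delta=\xi-\rho-E\Delta$,
$$\mathcal R(v)^2\le\langle u,v\rangle=\langle z_{S^c},\xi-\rho\rangle-\langle z_{S^c},E\Delta\rangle+\langle Ez,v\rangle .$$
The first term on the right is at most $-\frac\gamma2\|z_{S^c}\|_1=-\frac C2\kappa Z$. Each of the other two is $O(\kappa\mathcal R(z)\mathcal R(\Delta))$. Hence, for a constant $C_1$ that does not depend on $C$,
$$\mathcal R(v)^2\le-\tfrac C2\kappa Z+C_1\kappa(1+Z)\mathcal R(\Delta).$$
Fix $C=\max\{4,4C_1\}$. Since $\mathcal R(\Delta)\le2$, the terms containing $Z$ have a nonpositive sum, and $\mathcal R(v)^2\le C_1\kappa\mathcal R(\Delta)$.

Finally, $\|\Delta_S\|_2=\|(\xi-\rho-E\Delta)_S\|_2\lesssim\kappa$. Therefore
$$\mathcal R(\Delta)\le\|\Delta_S\|_2+\mathcal R(v)\lesssim\kappa+\sqrt{\kappa\,\mathcal R(\Delta)},$$
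which gives $\|\Delta\|_2\le\mathcal R(\Delta)\lesssim\kappa$. ∎
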